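# Beyond Datalog, set-at-a-time chase is exponential for constraint satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the size of chase that holds however the dependencies are written. Fix a finite structure $B$ and consider the query "the database has no homomorphism to $B$". Suppose that plain Datalog cannot express it. Then, for every set of tuple and equality generating dependencies that does express it, there are instances with $n$ elements on which every terminating set-at-a-time chase builds $2^{\Omega(n^{1/6})}$ elements. Set-at-a-time means that a rule, once scheduled, is satisfied for all its current matches.

The bound applies to Oblivious and Semi-Oblivious Chase, and to the worst case of Standard and Datalog-first Chase. Core Chase and the best tuple-at-a-time order are left open.

One such query is unsolvability of linear equations modulo 2. So programs whose Standard or Datalog-first Chase always has polynomial length cannot express all homomorphism-closed PTIME queries. No complexity-theoretic assumption is used.

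## 1 Introduction

Chase repairs a database until it satisfies given constraints. It is the usual way of computing universal models, and hence of exchanging data and answering queries under constraints ([FKMP05], [DNR08]).

By a **program** we mean a finite set $\mathcal T$ of constant-free rules of the forms

$$\Phi(\bar x)\Rightarrow\exists\bar z\;\Psi(\bar x,\bar z)\qquad\text{and}\qquad\Phi(\bar x)\Rightarrow x=x',$$

where $\Phi$ and $\Psi$ are conjunctions of relational atoms and all of $\bar x$ occur in $\Phi$. They are called Tuple and Equality Generating Dependencies (TGDs and EGDs). A rule without existential variables is *full*. A Datalog program consists of full TGDs.

A *trigger* in a structure is a rule together with a match of its body. A *witness* for the trigger is a valuation of $\bar z$ (the empty one, for a full rule) that makes the head true. To *fire* a TGD trigger is to add its head, with new elements, called nulls, for $\bar z$. To fire an EGD trigger is to identify the two elements, whether they are nulls or not.

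The **versions of chase** differ in what they fire. Oblivious Chase fires every trigger. Semi-Oblivious Chase fires one trigger for each rule and each valuation of the variables shared by its body and head. Standard Chase fires only triggers that have no witness yet, in any order. Datalog-first Chase is Standard Chase with priority given to full rules. Core Chase [DNR08] fires in parallel and replaces the whole structure by its core after each step.

Gogacz and Marcinkowski [GM14] proved that one cannot decide whether Oblivious, Semi-Oblivious or Standard Chase terminates on all instances. For Standard Chase the problem is now known to be $\Pi^1_1$-complete [CGLT25]. So one has to rely on sufficient conditions, and most of those studied guarantee a chase of polynomial length. A program that fails a condition can, however, be rewritten. What matters in the end is **which queries have some program whose chase terminates quickly**.

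A query is here a class $Q$ of finite structures (instances) over an input signature. A program, which may use auxiliary relations, *expresses* $Q$ if the following holds for each instance $D$: we have $D\in Q$ exactly when the nullary atom $\mathit{Goal}$ is true in every model of the program to which $D$ maps homomorphically. Such queries are closed under homomorphisms.

For the eager versions the answer is known. TGDs whose Semi-Oblivious Chase terminates on all instances express only Datalog queries ([M09], [ZZY15]). The lazy versions are much stronger. Krötzsch, Marx and Rudolph [KMR19], using a query from [DK08], showed that a Datalog-first Chase of polynomial length can go beyond Datalog. Hanisch and Krötzsch [HK24] found decidable termination conditions reaching every level of the exponential time hierarchy. And Bourgaux et al. [BCKRT21] proved that *every* decidable homomorphism-closed query is expressed by TGDs whose Standard Chase terminates on all instances and all fair paths.

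The last theorem gives no useful bound on the length of chase. One could hope that it has a polynomial analogue, so that every tractable homomorphism-closed query has a tractable chase. We show that it does not.

### 1.1 Our contribution

Let $S\subseteq\mathcal T$, and let $\Delta\subseteq\mathcal T$ consist of full rules. A **round** of type $(S,\Delta)$ from a structure $J$ is a finite sequence of firings such that:

- each firing uses either a trigger of a rule of $S$ that was already present in $J$, or any trigger of a rule of $\Delta$;
- at the end, all $S$-triggers of $J$ have witnesses, and $\Delta$ is satisfied.

A **set-at-a-time run** is a sequence of rounds. Their types are arbitrary and may depend on the instance. The run is *complete* if it ends in a model of $\mathcal T$.

Breadth-first executions of Oblivious, Semi-Oblivious and Standard Chase are set-at-a-time runs, with $S=\mathcal T$ and $\Delta=\emptyset$. So is breadth-first Datalog-first Chase, with $\Delta$ the set of all full rules. So is any execution that repeatedly picks a rule and processes all its matches.

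Let $B$ be a nonempty finite structure with finitely many relations, all of positive arity. By $Q_B$ we denote the class of instances that have no homomorphism to $B$. The *width* of a program is the least $w\ge1$ that bounds the number of variables in each rule and the arity of each relation, including the input ones.

**Theorem 1.** *Suppose that $Q_B$ is not expressible in Datalog. Then there are instances $D_L$, for $L\ge4$, with $O(L^6)$ elements and with the following property. If a program of width $w$ expresses $Q_B$, then each of its complete set-at-a-time runs on $D_L$ builds a structure with more than $2^{L/w-1}$ elements.*

The proof is in Section 3. Heads may have many atoms and many existential variables, and auxiliary relations may have any arity. The instances use input relations only and do not depend on the program.

An exponential chase is always available. In Section 4 we adapt a known encoding of sets [CDKL19] to get:

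**Theorem 2.** *Each $Q_B$ is expressed by a program of single-head TGDs whose Datalog-first Chase has length $2^{O(n\log n)}$, on all instances with $n$ elements and on all paths.*

Theorem 1 tells exactly when Standard or Datalog-first Chase can be guaranteed to do substantially better.

**Corollary 3.** *The following are equivalent:*

1. *$Q_B$ is expressible in Datalog;*
2. *$Q_B$ is expressed by a program all of whose Standard Chase paths have polynomial length;*
3. *$Q_B$ is expressed by a program all of whose Datalog-first Chase paths, on input instances with $n$ elements, have length $2^{o(n^{1/6})}$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3). For (3)⇒(1), apply Theorem 1 to a breadth-first Datalog-first path. A firing adds at most $w$ elements. □

Unsolvability of systems of equations $x+y+z=0$ and $x+y+z=1$ modulo 2 is a query of the form $Q_B$. It is in PTIME, and it is not in Datalog [FV98]. So no termination condition, decidable or not, that guarantees a polynomial Standard or Datalog-first Chase admits a program for it.

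**What is not claimed.** Theorem 1 does not cover Core Chase, or a Standard Chase whose individual triggers are scheduled in the best possible way. See Appendix A.

## 2 Techniques

**Inflating the instance.** The analysis of eager chase in [M09] and [GM14] starts by collapsing the database to one element, called in [GM14] the well of positivity. This is of no use for lazy chase, which has nothing to do on such an instance. We go in the opposite direction and give the instance very many symmetries. A null that depends on a large part of the instance will then have exponentially many copies.

Our instances are built from two systems of linear equations, one solvable and one not, which look the same locally. This idea is due to Cai, Fürer and Immerman [CFI92]. Measuring dependence by *supports*, and transferring objects with small supports from one structure to the other, comes from the study of Choiceless Polynomial Time ([BGS99], [DRR08]).

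The closest earlier work is the recent proof that Choiceless Polynomial Time with counting does not capture PTIME [OAI26], extended in [WSC26] to witnessed symmetric choice and rank. It uses equations modulo 3 on a three-dimensional grid, with additional coordinates attached to the faces. Our instances are of the same kind. But where [OAI26] gets small supports from commutators in a Heisenberg group, we attach freely permutable labels to whole planes and use the fact that a trigger has at most $w$ elements. A support can thus grow only by a factor of $w$ in a round, and cannot skip the sizes at which it is expensive.

**Chase is not choiceless.** The support method needs the automorphism group of the input to act on the result of the computation. For lazy chase this fails.

*Example.* Consider the rule which, given $E(x,y)$, creates a directed cycle $z_0,z_1,z_2,z_3$, links $x$ to $z_0,z_2$, and links $y$ to $z_1,z_3$. On $\{E(a,b),E(b,a)\}$ one firing provides witnesses for both triggers. The transposition of $a$ and $b$ extends to the result, but only to automorphisms of order 4. So the action of the two-element group does not extend.

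We could restore the action by firing both triggers. But the surplus would multiply from round to round, and we would learn nothing about the real chase.

**Choices are independent.** The main new observation is that the choices made in a round cannot be correlated, even if recursive Datalog rules and EGDs run between the firings. Once redundant nulls are removed, the result of a round splits into small *blocks*, and an automorphism can be extended to each block independently of the others. This is enough to define supports without a group action. It also lets us turn a small chase of the solvable system into a $\mathit{Goal}$-free model for the unsolvable one, which cannot exist.

## 3 Proof of Theorem 1

Fix a program $\mathcal T$ of width $w$. The first two subsections hold for every program and every instance.

### 3.1 Removing redundancy from a round

A round from $J$ to $J'$ comes with a homomorphism $q:J\to J'$, which is the inclusion unless an EGD was fired. For a homomorphism $h:J\to N$, an *$h$-witness* of a trigger of $J$ is a witness in $N$ for the image of this trigger.

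**Lemma 4.** *Consider a round of type $(S,\Delta)$ from $J$ to $J'$, and a homomorphism $h:J\to N$ with $N\models\Delta$. Suppose that an $h$-witness is chosen for each firing of an $S$-trigger of $J$. Then there is a homomorphism $h':J'\to N$, with $h'q=h$, which maps the nulls of each firing to the chosen witness.*

*Proof.* Follow the firings. For an $S$-trigger use the chosen witness. A $\Delta$-trigger adds atoms, or an equality, whose image already holds in $N$. □

Let $I$ be a finite structure. Fire each $S$-trigger of $I$ once and close the result under $\Delta$. This is a round. Call its result $I^+$.

Among the endomorphisms of $I^+$ that fix $q(I)$ pointwise, take one with the fewest elements in its image. Some power $\rho$ of it is idempotent. Let $C$ be the substructure of $I^+$ induced on the image of $\rho$. We call $C$, together with $q:I\to C$, the **reduced round** of type $(S,\Delta)$ from $I$.

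Since $C$ is a retract of $I^+$, it satisfies $\Delta$ and contains witnesses for all $S$-triggers of $I$. Moreover:

$(\ast)$ *every endomorphism of $C$ that fixes $q(I)$ pointwise is an automorphism.*

Indeed, it is onto by minimality, and a bijective endomorphism of a finite structure is an automorphism.

Now let $J_0,\dots,J_m$ be the structures that begin and end the rounds of a set-at-a-time run. Put $C_0=J_0$. Let $C_{i+1}$ be the reduced round from $C_i$ of the same type as the round from $J_i$ to $J_{i+1}$. We call $C_i$ the $i$-th *level*.

**Lemma 5.** *There are homomorphisms $\iota_i:C_i\to J_i$ and $\pi_i:J_i\to C_i$ with $\pi_i\iota_i=\mathrm{id}$. In particular $|C_i|\le|J_i|$, and if $J_m$ is a model of $\mathcal T$ without $\mathit{Goal}$, then so is $C_m$.*

*Proof.* For $i=0$ take the identities. Homomorphisms map $S$-triggers to $S$-triggers. So Lemma 4 gives $\iota':C_{i+1}\to J_{i+1}$ with $\iota'q=q\iota_i$, by restriction from $C_i^+$. It also gives $\pi_{i+1}:J_{i+1}\to C_{i+1}$ with $\pi_{i+1}q=q\pi_i$. The map $\pi_{i+1}\iota'$ fixes $q(C_i)$ pointwise, so it is an automorphism by $(\ast)$. Put $\iota_{i+1}=\iota'(\pi_{i+1}\iota')^{-1}$.

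The last claim holds because TGDs, EGDs and the absence of $\mathit{Goal}$ are inherited by retracts. □

### 3.2 Blocks

Let $q:I\to C$ be a reduced round. An *extension* of an automorphism $\gamma$ of $I$ is an automorphism $\gamma'$ of $C$ with $\gamma'q=q\gamma$. Let $K$ be the group of extensions of the identity.

For $\kappa\in K$ and $Y\subseteq C$, let $\kappa_Y$ be the map equal to $\kappa$ on $Y$ and to the identity elsewhere. Call $Y$ *separable* if $\kappa_Y\in K$ for all $\kappa\in K$. Separable sets are $K$-invariant. They are closed under intersection, since $\kappa_{Y\cap Y'}=(\kappa_Y)_{Y'}$, and under complement, since $\kappa_{C\setminus Y}=\kappa(\kappa_Y)^{-1}$. So the minimal nonempty separable sets partition $C$. We call them **blocks**. Each element of $q(I)$ forms a block by itself.

We say that an automorphism of $I$ *keeps* a block if one of its extensions fixes this block pointwise. The automorphisms that keep a given block form a group.

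**Lemma 6.**

1. *Every automorphism of $I$ has an extension, and extensions permute the blocks.*
2. *Suppose that for each block $b$ an extension $\gamma^b$ of the same $\gamma$ is given. Then the map that agrees with $\gamma^b$ on each $b$ is an extension of $\gamma$.*
3. *Each block $b$ has a set of at most $w$ elements of $I$, called its anchors, such that every automorphism of $I$ fixing the anchors keeps $b$. For a block $\{q(a)\}$, the single element $a$ has this property.*

*Proof.* (1) An automorphism $\gamma$ permutes the $S$-triggers of $I$, so each of them has a $q\gamma$-witness in $C$. Lemma 4 gives an endomorphism $\gamma'$ of $C$ with $\gamma'q=q\gamma$. Every such endomorphism is an automorphism: compose it with one obtained for $\gamma^{-1}$ and use $(\ast)$. Extensions normalize $K$, so they permute the separable sets, and hence the blocks.

(2) Fix an extension $\gamma'$ and write $\gamma^b=\gamma'\kappa^b$, with $\kappa^b\in K$. The map in question is $\gamma'\prod_b(\kappa^b)_b$.

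(3) The claim about $\{q(a)\}$ is clear. For an $S$-trigger $\tau$ of $I$, let $Y_\tau$ be the set of those elements of $C\subseteq I^+$ that come from the nulls of $\tau$. These sets cover $C\setminus q(I)$.

We show that $Y_\tau$ is separable. Let $\kappa\in K$. As the witness for $\tau$ choose the image of its nulls under $\kappa\rho$. For each other trigger choose the image of its nulls under $\rho$. Lemma 4, with $h=q$, gives a homomorphism $I^+\to C$. Its restriction to $C$ is $\kappa_{Y_\tau}$, and this restriction belongs to $K$ by $(\ast)$.

So each block $b$ outside $q(I)$ is contained in some $Y_\tau$. Let its anchors be the elements matched by the body of $\tau$. Suppose that $\gamma$ fixes them. Then the $\rho$-image of the nulls of $\tau$ is a $q\gamma$-witness for $\tau$. Choosing this witness in the proof of (1), we get an extension that fixes $Y_\tau$ pointwise. □

The blocks of level $0$ are, by definition, the singletons.

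### 3.3 The instances $D_L$

For a prime $p$, let $\mathrm{Lin}_p$ be the structure on $\mathbb Z_p$ with one relation for each linear equation in one to six variables.

A *pp-power* $\Pi$ consists of a number $d\ge1$ and, for each $r$-ary relation of $\mathrm{Lin}_p$, a conjunctive query with equality over the signature of $B$, with $rd$ free variables. For each structure $N$, these queries define a structure $\Pi(N)$ on $N^d$. We need one external result, the bounded width theorem of Barto and Kozik.

**Fact 7** ([BK14]; for this form see [BOP18], [BKW17]). *If $Q_B$ is not expressible in Datalog, then there are a prime $p$ and a pp-power $\Pi$ such that $\Pi(B)$ and $\mathrm{Lin}_p$ are homomorphically equivalent.*

It is usually stated for equations in three variables. Longer equations are definable from those by conjunctive queries. From now on $p$ and $\Pi$ are fixed.

A system of equations $A$ is a structure over the signature of $\mathrm{Lin}_p$. We turn it into an instance $G(A)$ in the usual way. Each variable $a$ is replaced by a tuple $\langle a\rangle$ of $d$ elements. Each equation is replaced by a copy of its conjunctive query, with new elements for the quantified variables. Then elements are identified as the equalities demand. The instance $G(A)$ maps to $N$ if and only if $A$ maps to $\Pi(N)$. Hence

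$$G(A)\in Q_B\iff A\text{ is unsolvable}.$$

**The grid.** Take the grid graph on $\{1,\dots,L\}^3$, with its edges oriented arbitrarily. Put $\epsilon(v,e)=1$ if $e$ enters $v$, and $\epsilon(v,e)=-1$ if $e$ leaves $v$. A *chain* is a function $c$ from edges to $\mathbb Z_p$. Its boundary is given by $\partial c(v)=\sum_{e\ni v}\epsilon(v,e)c_e$. A *cycle* is a chain with boundary $0$. Recall that the cycles of any grid graph are generated by its unit squares.

A *plane* is obtained by fixing one coordinate. There are $3L$ planes. Each edge lies in two of them and each vertex in three. A *labelling* is a function $t$ from planes to $\{1,\dots,2L\}$.

**The equations.** Let $\omega$ be a function from vertices to $\mathbb Z_p$. The variables of the system $A_\omega$ are the triples

$$[e,t,j]=(e,\;t\text{ restricted to the two planes of }e,\;j),\qquad j\in\mathbb Z_p .$$

For each vertex $v$, each labelling $t$ and each choice of $(j_e)_{e\ni v}$, the system contains the equation

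$$\sum_{e\ni v}\epsilon(v,e)\,[e,t,j_e]\;=\;\omega(v)+\sum_{e\ni v}\epsilon(v,e)\,j_e .$$

Only three labels matter in an equation, so there are $O(L^6)$ equations and variables.

The system $A_0$ is solvable: give $[e,t,j]$ the value $j$. Let $1_v$ be the indicator function of a vertex $v$. The system $A_{1_v}$ is unsolvable: fix $t$, take all $j_e=0$, and add the equations of all vertices to get $0=1$.

We put $D_L=G(A_0)$. It has $O(L^6)$ elements and does not belong to $Q_B$.

**The symmetries.** A chain $c$ defines the *translation* $a\mapsto a+c$, where $[e,t,j]+c=[e,t,j+c_e]$. This is an isomorphism from $A_\omega$ to $A_{\omega-\partial c}$.

An *index* is a pair $(P,\beta)$ of a plane and a label. We use two kinds of automorphisms of $A_0$:

- the *swap* of indices $(P,\beta)$ and $(P,\beta')$ exchanges these two labels of $P$;
- a *flip* at $(P,\beta)$ is given by a cycle $z$ lying in $P$. It translates by $z$ the variables $[e,t,j]$ with $e$ in $P$ and $t(P)=\beta$, and fixes the other variables.

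A flip preserves the equations because, for each fixed $t$, it acts as the translation by $z$ or by $0$.

Let $\Lambda$ be the group generated by all swaps and flips. It acts on $D_L$. For a set $X$ of indices, let $\Lambda_X$ be generated by the swaps and flips that involve no index of $X$. For a set $\mathcal P$ of planes, let $\Lambda^{\mathcal P}$ be generated by the swaps and flips at planes outside $\mathcal P$.

The translation by a cycle lying in $P$ is a product of flips, one for each label of $P$. So the translation by any cycle belongs to $\Lambda$. It commutes with all swaps and flips. We identify cycles with their translations.

**The assumption.** Suppose, towards a contradiction, that $\mathcal T$ expresses $Q_B$ and has a complete set-at-a-time run on $D_L$ in which all structures have at most $2^k$ elements, where $k=L/w-1$. Note that $wk<L$.

Since $D_L\notin Q_B$, it maps to a model of $\mathcal T$ without $\mathit{Goal}$. By Lemma 4, so does the result of the run. Hence Lemma 5 gives levels $C_0=D_L,C_1,\dots,C_m$, each with at most $2^k$ elements, such that $C_m$ is a model of $\mathcal T$ without $\mathit{Goal}$.

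### 3.4 Stabilizers without a group action

A *lift* of $g\in\Lambda$ to level $i$ is a sequence $(g_0,\dots,g_i)$ in which $g_0$ is the action of $g$ on $C_0$ and each $g_{j+1}$ is an extension of $g_j$. Lifts exist by Lemma 6(1), and they can be composed and inverted levelwise. They are not unique. The next lemma provides a substitute for the stabilizer of a block.

**Lemma 8.** *One can assign a subgroup $\Lambda(b)\le\Lambda$ to each block $b$ of each level so that:*

1. *At level $0$, $\Lambda(b)$ is the stabilizer of $b$. At higher levels, it contains the intersection of the groups $\Lambda(b')$, where $b'$ ranges over the blocks containing the anchors of $b$.*
2. *If $b$ is at level $i$ and $(g_0,\dots,g_i)$ is a lift of $g$, then $\Lambda(g_ib)=g\Lambda(b)g^{-1}$.*
3. *Let $H\le\Lambda$ and $i<m$. Suppose that a lift of an element of $H$ to level $i$ fixes pointwise all blocks $b$, at levels up to $i$, for which $H\le\Lambda(b)$. Then it can be continued to level $i+1$ with the same property.*

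*Proof.* For $H\le\Lambda$ define groups $H_i\le\mathrm{Aut}(C_i)$. Let $H_0$ be the image of $H$. Say that $H_i$ keeps a block if all its elements do. Let $H_{i+1}$ consist of all extensions of elements of $H_i$ that fix pointwise every block kept by $H_i$.

By Lemma 6(2), each element of $H_i$ has an extension in $H_{i+1}$. It follows that $H_{i+1}$ fixes a block pointwise if and only if $H_i$ keeps it.

*Claim. If $H=\langle H',H''\rangle$, then $H_i=\langle H'_i,H''_i\rangle$ for all $i$.*

This is clear for $i=0$. Assume it for $i$. Then a block is kept by $H_i$ if and only if it is kept by both $H'_i$ and $H''_i$. So $H'_{i+1}$ and $H''_{i+1}$ are contained in $H_{i+1}$.

Conversely, let $\gamma'\in H_{i+1}$ extend $\gamma\in H_i$. Write $\gamma$ as a product of elements of $H'_i$ and $H''_i$, and extend each factor within $H'_{i+1}$ or $H''_{i+1}$. The product of these extensions differs from $\gamma'$ by some $\kappa\in K\cap H_{i+1}$. This $\kappa$ is the product of the maps $\kappa_b$, over the blocks $b$ not kept by $H_i$. Each such $b$ is not kept by $H'_i$, or not kept by $H''_i$. Accordingly $\kappa_b\in H'_{i+1}$ or $\kappa_b\in H''_{i+1}$. The Claim follows.

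By the Claim, each block $b$ of level $i$ has a subgroup $\Lambda(b)$ such that

$$H\le\Lambda(b)\iff H_i\text{ fixes }b\text{ pointwise}.$$

Item (1) is clear at level $0$. For $b$ at level $i+1$, let $H$ be the intersection in question. Then $H_i$ fixes the anchors of $b$, so it keeps $b$.

For (2), induction on $i$ gives $(gHg^{-1})_i=g_iH_ig_i^{-1}$, because extensions permute the blocks.

For (3), induction on $j$ shows that the $j$-th member of the lift belongs to $H_j$. Extend its last member within $H_{i+1}$. □

### 3.5 All supports are small

A set $X$ of indices *supports* a block $b$ if $|X|<L$ and $\Lambda_X\le\Lambda(b)$.

**Lemma 9.** *Every block has a least support, and this support has at most $k$ elements.*

*Proof.* First, if $X$ and $X'$ support $b$, then so does $X\cap X'$. Indeed, each plane has $2L$ indices, so it has an index $\xi_0$ outside $X\cup X'$. Let $\xi$ be an index of the same plane outside $X\cap X'$. The flips at $\xi$, and the swap of $\xi$ with $\xi_0$, belong to $\Lambda_X$ or to $\Lambda_{X'}$. Such maps generate $\Lambda_{X\cap X'}$. So a block that has a support has a least one.

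Next, let $X$ be the least support of a block of $C_i$, and let $k_P$ be the number of its indices at the plane $P$. By Lemma 8(2), each image of $X$ under a product of swaps is the least support of some block of $C_i$. Since $k_P<L$,

$$2^k\;\ge\;|C_i|\;\ge\;\prod_P\binom{2L}{k_P}\;\ge\;\prod_P2^{k_P}\;=\;2^{|X|}.$$

It remains to show, by induction on the level, that supports exist. An element of $C_0$ comes from a variable or an equation of $A_0$. It is supported by the two or three indices that occur there, and $3<L$. For a block of a higher level, take the union of the least supports of the blocks of its anchors. It has at most $wk<L$ elements, so it is a support by Lemma 8(1). □

Let $\mathrm{pl}(b)$ be the set of planes that occur in the least support of $b$. For an element $s\in b$ put $\mathrm{pl}(s)=\mathrm{pl}(b)$, and for a tuple take the union. Let

$$C_i[\mathcal P]=\{s\in C_i:\mathrm{pl}(s)\subseteq\mathcal P\}.$$

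The rest of the proof uses only the following properties.

**Lemma 10.**

1. *$|\mathrm{pl}(s)|\le k$ and $\mathrm{pl}(q(s))\subseteq\mathrm{pl}(s)$. If $s\in C_0$ comes from a variable or an equation, then $\mathrm{pl}(s)$ consists of planes of the corresponding edge or vertex.*
2. *Lifts of cycles preserve $\mathrm{pl}$.*
3. *$\Lambda^{\mathcal P}$ fixes $C_0[\mathcal P]$ pointwise. If a lift of an element of $\Lambda^{\mathcal P}$ to level $i<m$ fixes $C_j[\mathcal P]$ pointwise for all $j\le i$, then it has a continuation that fixes $C_{i+1}[\mathcal P]$ pointwise.*

*Proof.* Item (1) follows from Lemma 9 and its proof, since $s$ can serve as the only anchor of $\{q(s)\}$. Item (2) follows from Lemma 8(2), since cycles are central in $\Lambda$.

For (3), by Lemma 8 it suffices to show that $\Lambda^{\mathcal P}\le\Lambda(b)$ if and only if $\mathrm{pl}(b)\subseteq\mathcal P$. Let $X$ be the least support of $b$. If $\mathrm{pl}(b)\subseteq\mathcal P$, then $\Lambda^{\mathcal P}\le\Lambda_X\le\Lambda(b)$. Conversely, let $X'$ consist of the indices of $X$ at planes of $\mathcal P$. Then $\Lambda_{X'}=\langle\Lambda_X,\Lambda^{\mathcal P}\rangle$. So if $\Lambda^{\mathcal P}\le\Lambda(b)$, then $X'$ supports $b$, and thus $X'=X$. □

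### 3.6 Moving the defect

Fix a vertex $v_0$. The unsolvable system $A^*=A_{1_{v_0}}$ differs from $A_0$ only in the equations of $v_0$. This defect can be moved anywhere. For each vertex $v$ fix a chain $c_v$ with $\partial c_v=1_{v_0}-1_v$. The translation by $c_v$ maps $A^*$ onto $A_{1_v}$, which differs from $A_0$ only at $v$. We will now define counterparts of these translations on all levels.

A vertex is *free* for a set $\mathcal P$ of planes if it lies in no plane of $\mathcal P$. Free vertices exist whenever $|\mathcal P|<L$. Let $u,v$ be free for $\mathcal P$. A *$(u,v,\mathcal P)$-transition* is a cycle that agrees with $c_v-c_u$ on all edges lying in planes of $\mathcal P$.

A transition for $\mathcal P$ is also a transition for each subset of $\mathcal P$. The sum of a $(u,v,\mathcal P)$-transition and a $(v,v',\mathcal P)$-transition is a $(u,v',\mathcal P)$-transition.

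**Lemma 11.** *If $u,v$ are free for $\mathcal P$, then a $(u,v,\mathcal P)$-transition exists. The difference of any two belongs to $\Lambda^{\mathcal P}$.*

*Proof.* Consider the edges that lie in no plane of $\mathcal P$. They form the axis-parallel lines through the free vertices. The union of these lines is a subdivision of a grid graph on the free vertices, with some pendant paths attached.

This graph contains a path from $u$ to $v$. Adding the path to $c_v-c_u$ gives a transition. The difference of two transitions is a cycle of this graph, so it is a linear combination of subdivided squares. Each of these squares lies in a plane outside $\mathcal P$, and so belongs to $\Lambda^{\mathcal P}$. □

**Lemma 12.** *There are maps $\varphi_v$, one for each vertex $v$, with the following properties.*

1. *At each level, $\varphi_v$ is a permutation of the set of those $s$ for which $v$ is free for $\mathrm{pl}(s)$. It preserves $\mathrm{pl}$.*
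2. *If $u,v$ are free for $\mathcal P$, then every $(u,v,\mathcal P)$-transition has a lift $(g_0,\dots,g_m)$ such that $g_i\varphi_u=\varphi_v$ on $C_i[\mathcal P]$ for all $i$.*

*Proof.* Call a lift to level $i$ *good* if it satisfies the equalities of (2) up to that level. For each $\mathcal P$ that has a free vertex, fix one and call it $o(\mathcal P)$. For each $v$ free for $\mathcal P$, fix an $(o(\mathcal P),v,\mathcal P)$-transition $z^{\mathcal P,v}$.

We will use the following remark. Let $z$ be a $(u,v,\mathcal Q)$-transition and let $\mathcal P\subseteq\mathcal Q$. Then $z+z^{\mathcal P,u}$ and $z^{\mathcal P,v}$ are both $(o(\mathcal P),v,\mathcal P)$-transitions. So, by Lemma 11,

$$z+z^{\mathcal P,u}-z^{\mathcal P,v}\in\Lambda^{\mathcal P}.\tag{$\dagger$}$$

*Level $0$.* On the elements with $\mathrm{pl}(s)=\mathcal P$, let $\varphi_v$ be the action of $z^{\mathcal P,v}$. Item (1) holds by Lemma 10(2). Item (2) holds by $(\dagger)$, since $\Lambda^{\mathcal P}$ fixes these elements.

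*From level $i$ to level $i+1$.* Take a good lift of $z^{\mathcal P,v}$ to level $i$ and continue it to level $i+1$ in any way. Call the result $g^{\mathcal P,v}$. On the elements of $C_{i+1}$ with $\mathrm{pl}(s)=\mathcal P$ put

$$\varphi_v=g^{\mathcal P,v}_{i+1}.$$

Again (1) holds by Lemma 10(2).

To prove (2), let $z$ be a $(u,v,\mathcal Q)$-transition and let $g$ be a good lift of $z$ to level $i$. For $\mathcal P\subseteq\mathcal Q$, consider the lift

$$\delta=(g^{\mathcal P,v})^{-1}\;g\;g^{\mathcal P,u}$$

to level $i$. By $(\dagger)$ it lifts an element of $\Lambda^{\mathcal P}$. Write $o=o(\mathcal P)$. On each $C_j[\mathcal P]$ with $j\le i$, its three factors act as $\varphi_o\varphi_v^{-1}$, $\varphi_v\varphi_u^{-1}$ and $\varphi_u\varphi_o^{-1}$. So $\delta$ fixes these sets pointwise.

By Lemma 10(3), $\delta$ has a continuation $\delta_{i+1}$ that fixes $C_{i+1}[\mathcal P]$ pointwise. Then

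$$\gamma^{\mathcal P}=g^{\mathcal P,v}_{i+1}\;\delta_{i+1}\;(g^{\mathcal P,u}_{i+1})^{-1}$$

is an extension of $g_i$. It satisfies $\gamma^{\mathcal P}\varphi_u=\varphi_v$ on the elements with $\mathrm{pl}(s)=\mathcal P$.

By Lemma 6(2), there is a single extension $g_{i+1}$ of $g_i$ that agrees with $\gamma^{\mathrm{pl}(b)}$ on each block $b\subseteq C_{i+1}[\mathcal Q]$. Since $\varphi_u$ preserves $\mathrm{pl}$, we get $g_{i+1}\varphi_u=\varphi_v$ on $C_{i+1}[\mathcal Q]$. □

### 3.7 A model that cannot exist

Define a structure $M$ on the domain of $C_m$ by

$$M\models R(\bar s)\iff C_m\models R(\varphi_v\bar s),\qquad\text{where $v$ is free for }\mathrm{pl}(\bar s).$$

Such a $v$ exists because $|\mathrm{pl}(\bar s)|\le wk<L$. The choice of $v$ does not matter: by Lemmas 11 and 12(2), two choices give tuples related by an automorphism of $C_m$. Note that $\mathit{Goal}$ is false in $M$, since it is false in $C_m$.

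**Lemma 13.** *$M$ is a model of $\mathcal T$.*

*Proof.* Let $\bar s$ match the body of a rule in $M$. Put $\mathcal P=\mathrm{pl}(\bar s)$, and let $u$ be free for $\mathcal P$. Then $\varphi_u\bar s$ matches the body in $C_m$. If the rule is an EGD, we are done, because $\varphi_u$ is injective.

If it is a TGD, let $\bar y$ be a witness for $\varphi_u\bar s$ in $C_m$. The vertex $u$ need not be free for $\mathrm{pl}(\bar y)$, so we move it. The tuples $\bar s$ and $\bar y$ have at most $w$ elements together. Hence some $v$ is free for $\mathcal P\cup\mathrm{pl}(\bar y)$.

Take a lift $g$ of a $(u,v,\mathcal P)$-transition as in Lemma 12(2). Then $g_m\bar y$ is a witness for $g_m\varphi_u\bar s=\varphi_v\bar s$. By Lemma 10(2), $\mathrm{pl}(g_m\bar y)=\mathrm{pl}(\bar y)$. So $\varphi_v^{-1}g_m\bar y$ is defined, and it is a witness for $\bar s$ in $M$. □

**Lemma 14.** *$G(A^*)$ maps homomorphically to $M$.*

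*Proof.* We define a homomorphism $h:A^*\to\Pi(M)$. Let $q^*:C_0\to C_m$ be the composition of the maps $q$. The systems $A^*$ and $A_0$ have the same variables. For a variable $a=[e,t,j]$, let $\mathcal P_e$ be the set of the two planes of $e$, and put

$$h(a)=\varphi_v^{-1}\,q^*\langle a+c_v\rangle,\qquad\text{where $v$ is free for }\mathcal P_e .$$

By Lemma 10(1) the tuple $q^*\langle a+c_v\rangle$ lies in $C_m[\mathcal P_e]$, so the right-hand side is defined.

It does not depend on $v$. Let $u$ also be free for $\mathcal P_e$. Let $z$ be a $(u,v,\mathcal P_e)$-transition, with a lift $g$ as in Lemma 12(2). The cycle $z$ agrees with $c_v-c_u$ on $e$, so

$$q^*\langle a+c_v\rangle=q^*g_0\langle a+c_u\rangle=g_mq^*\langle a+c_u\rangle=\varphi_v\varphi_u^{-1}q^*\langle a+c_u\rangle .$$

Now take an equation of $A^*$ at a vertex $x$, with variables $a_1,\dots,a_r$. Let $\mathcal P$ be the set of the three planes of $x$, and let $v$ be free for $\mathcal P$. Then $v\ne x$. So the translation by $c_v$ turns our equation into an equation of $A_0$.

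Hence the conjunctive query of this equation holds in $C_0$ for $\langle a_1+c_v\rangle,\dots,\langle a_r+c_v\rangle$. By Lemma 10(1), all its variables, including the quantified ones, can be matched in $C_0[\mathcal P]$. Applying $q^*$ gives a match in $C_m[\mathcal P]$. Applying $\varphi_v^{-1}$ to that match shows that the query holds in $M$ for $h(a_1),\dots,h(a_r)$. □

The system $A^*$ is unsolvable, so $G(A^*)\in Q_B$. But by Lemmas 13 and 14, $G(A^*)$ maps to a model of $\mathcal T$ without $\mathit{Goal}$. So $\mathcal T$ does not express $Q_B$. This contradiction proves Theorem 1. □

## 4 Proof of Theorem 2

Nulls will stand for sets of pairs $(x,c)$, where $x$ is an element of the instance and $c\in B$. As in [CDKL19], the atom $\mathit{Add}_c(s,x,s')$ says that $s'$ is $s$ with the pair $(x,c)$ added. Thus $\mathit{Add}_c(s,x,s)$ says that this pair belongs to $s$.

There are two kinds of existential rules, where $c$ ranges over $B$:

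(e0) $\mathit{Dom}(x)\Rightarrow\exists s\;\mathit{Root}(s)$;

(e1) $\mathit{Set}(s),\mathit{Dom}(x)\Rightarrow\exists s'\;\mathit{Add}_c(s,x,s')$.

The Datalog rules, for all input relations $R$ and all $c,c'\in B$, are:

(d0) $R(x_1,\dots,x_r)\Rightarrow\mathit{Dom}(x_i)$, for each $i$;

(d1) $\mathit{Root}(s)\Rightarrow\mathit{Set}(s)$ and $\mathit{Add}_c(s,x,s')\Rightarrow\mathit{Set}(s')$;

(d2) $\mathit{Add}_c(s,x,s')\Rightarrow\mathit{Add}_c(s',x,s')$;

(d3) $\mathit{Add}_c(s,x,s'),\mathit{Add}_{c'}(s,y,s)\Rightarrow\mathit{Add}_{c'}(s',y,s')$;

(d4) $R(x_1,\dots,x_r),\bigwedge_i\mathit{Add}_{c_i}(s,x_i,s)\Rightarrow\mathit{Bad}(s)$, for each $(c_1,\dots,c_r)\notin R^B$;

(d5) $\bigwedge_{c\in B}\big(\mathit{Add}_c(s,x,s_c)\wedge\mathit{Bad}(s_c)\big)\Rightarrow\mathit{Bad}(s)$;

(d6) $\mathit{Root}(s),\mathit{Bad}(s)\Rightarrow\mathit{Goal}$.

**The program expresses $Q_B$.** Elements of $D$ that occur in no atom can be ignored.

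Suppose that $D$ maps to a model without $\mathit{Goal}$. Start from a root, which is not bad by (d6), and go through the elements $x$ of $D$. By (e1) and (d5), each time we can add some pair $(x,f(x))$ and reach a set that is not bad. By (d2) and (d3), the last set contains all these pairs. By (d4), $f$ is a homomorphism to $B$.

Conversely, let $f:D\to B$ be a homomorphism. Make $\mathit{Dom}$ true on $D$, and add two elements $s$ and $\bot$ satisfying $\mathit{Set}$. Add $\mathit{Root}(s)$, $\mathit{Bad}(\bot)$ and, for all $x\in D$, the atoms

- $\mathit{Add}_{f(x)}(s,x,s)$,
- $\mathit{Add}_c(s,x,\bot)$ for $c\ne f(x)$,
- $\mathit{Add}_c(\bot,x,\bot)$ for all $c$.

This is a model without $\mathit{Goal}$.

**The length of chase.** Let the instance have $n$ elements. It may contain auxiliary atoms. No null ever satisfies $\mathit{Dom}$, and (e0) fires at most once. So the nulls created by (e1) form at most $n+1$ trees, in which each node has at most $n|B|$ children.

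Rules (d2) and (d3) have priority over (e1), so no pair $(x,c)$ is added twice along a branch. Hence the trees have depth at most $n|B|$, and there are $2^{O(n\log n)}$ elements. Each firing adds an atom, so the same bound holds for the length. □

## 5 References

[BCKRT21] C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, M. Thomazo, *Capturing homomorphism-closed decidable queries with existential rules*; KR 2021, arXiv:2107.07811.

[BGS99] A. Blass, Y. Gurevich, S. Shelah, *Choiceless polynomial time*; Annals of Pure and Applied Logic 100 (1999).

[BK14] L. Barto, M. Kozik, *Constraint satisfaction problems solvable by local consistency methods*; Journal of the ACM 61(1) (2014).

[BKW17] L. Barto, A. Krokhin, R. Willard, *Polymorphisms, and how to use them*; Dagstuhl Follow-Ups 7 (2017).

[BOP18] L. Barto, J. Opršal, M. Pinsker, *The wonderland of reflections*; Israel Journal of Mathematics 223 (2018).

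[CDKL19] D. Carral, I. Dragoste, M. Krötzsch, C. Lewe, *Chasing sets: how to use existential rules for expressive reasoning*; IJCAI 2019.

[CFI92] J.-Y. Cai, M. Fürer, N. Immerman, *An optimal lower bound on the number of variables for graph identification*; Combinatorica 12 (1992).

[CGLT25] D. Carral, L. Gerlach, L. Larroque, M. Thomazo, *Restricted chase termination: you want more than fairness*; PODS 2025, arXiv:2505.16551.

[DK08] A. Dawar, S. Kreutzer, *On Datalog vs. LFP*; ICALP 2008.

[DNR08] A. Deutsch, A. Nash, J. Remmel, *The chase revisited*; PODS 2008.

[DRR08] A. Dawar, D. Richerby, B. Rossman, *Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs*; Annals of Pure and Applied Logic 152 (2008).

[FKMP05] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa, *Data exchange: semantics and query answering*; Theoretical Computer Science 336 (2005).

[FV98] T. Feder, M. Y. Vardi, *The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory*; SIAM Journal on Computing 28 (1998).

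[GM14] T. Gogacz, J. Marcinkowski, *All-instances termination of chase is undecidable*; ICALP 2014.

[HK24] P. Hanisch, M. Krötzsch, *Chase termination beyond polynomial time*; PODS 2024, arXiv:2403.16712.

[KMR19] M. Krötzsch, M. Marx, S. Rudolph, *The power of the terminating chase*; ICDT 2019.

[M09] B. Marnette, *Generalized schema-mappings: from termination to tractability*; PODS 2009.

[OAI26] OpenAI, *Choiceless polynomial time with counting does not capture polynomial time*; preprint, September 2026, github.com/openai/math.

[WSC26] *A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME*; arXiv:2612.21673 (2026).

[ZZY15] H. Zhang, Y. Zhang, J.-H. You, *Existential rule languages with finite chase: complexity and expressiveness*; AAAI 2015.

## Appendix A. Core Chase and tuple-at-a-time orders. Discussion.

The definition of a round is used in two places.

Lemma 5 needs all triggers of a scheduled rule to be satisfied before their nulls can cause further existential firings. A tuple-at-a-time order may instead follow one trigger to a great depth, and only then derive atoms that provide witnesses for its symmetric copies.

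Lemma 6 needs the reduction to leave the elements of earlier levels in place. Core Chase may fold those too. The choices made in different rounds can then be correlated, and our argument gives no decomposition into blocks.

We do not know whether some program for linear equations modulo 2 has universal models of polynomial size on all instances. A negative answer would exclude a polynomial chase in both remaining cases. We also leave open the gap between the exponents $n^{1/6}$ in Theorem 1 and $n\log n$ in Theorem 2.
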